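\documentclass[a4paper,USenglish]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{A weakly monotonic HORPO-variant modulo $\beta\eta$, total on closed terms of base type}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A HORPO-variant modulo $\beta\eta$}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Equational logic and rewriting}
\keywords{Higher-order term rewriting, path orderings, argument filterings, constrained rewriting}

\usepackage{mathtools}

\newcommand{\symb}[1]{\mathtt{#1}}
\newcommand{\afun}{\symb{f}}
\newcommand{\bfun}{\symb{g}}
\newcommand{\prm}{\symb{p}}
\newcommand{\arrtype}{\Rightarrow}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rpomain}{\sqsupset\!\!\sqsupset}
\newcommand{\rpo}{\succ\!\!\!\succ}
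\newcommand{\nf}{{\downarrow_\kappa}}

\begin{document}

\maketitle

\begin{abstract}
We extend the recursive path ordering for curried systems to an ordering on simply typed
$\lambda$-terms modulo $\beta\eta$ that is transitive, stable, weakly monotonic and, as a
quasi-ordering, total on closed terms of base type.  Over a fixed finite signature, two such terms
in normal form can be compared in polynomial time.  For a strict total precedence, the ordering
agrees with RPO on ground first-order terms.  It contains a computability closure (without
accessible subterms), and so orients G\"odel's recursors at all types.  As a consequence, arbitrary
closed $\lambda$-terms can serve as argument filters for the non-theory symbols of a logically
constrained system.  The resulting reduction pairs include Kop's weakly monotonic HORPO.
\end{abstract}

\section{Introduction}

The first-order recursive path ordering (RPO)~\cite{der:82} is transitive and cheap to compute.
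With a total precedence it compares any two ground terms, and it can be composed with any argument
filtering~\cite{art:gie:00}.  Its higher-order version HORPO~\cite{jou:rub:99} is neither
transitive nor total, and filtering is awkward once symbols may be partially applied.  For this
last reason, Kop~\cite{kop:24} builds a filter into the clauses of the ordering.  That filter can
drop arguments, but it cannot collapse a symbol to one of its arguments.

The obvious way to filter a curried symbol is to replace it by a $\lambda$-term and normalize.  This
calls for an ordering that is invariant under $\beta\eta$-conversion.  No such ordering is strictly
monotonic in all contexts, since $(\lambda x.\symb{c})\ s = (\lambda x.\symb{c})\ t$.  A reduction
pair, however, needs only weak monotonicity.  We show that with this one concession, the
first-order properties listed above can all be recovered, in the following form.

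\begin{theorem}\label{thm:main}
Take a simply typed signature, with all sorts identified, and a well-founded quasi-precedence in
which each equivalence class has bounded arity and either lexicographic or multiset status.
There are relations $\succeq$ and $\succ$ on $\lambda$-terms modulo $\beta\eta$ such that:
\begin{enumerate}
\item $\succeq$ is a quasi-ordering and $\succ$ is a well-founded ordering compatible with it.  Both
  are stable, and $\succeq$ is closed under all contexts.  Every higher-order rewrite
  system~\cite{nip:91} whose rules are in $\succ$ terminates.
\item A base-type term $\afun\ s_1 \cdots s_m$ is greater than every base-type term in its
  computability closure (Definition~\ref{def:closure}).
\item On closed terms of base type, $\succeq$ is total and $\succ$ is its strict part.  For a fixed
  finite signature, such terms can be compared in time polynomial in the size of their long normal
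  forms.
\item If the precedence is a strict total ordering, then $\succ$ is RPO on ground first-order terms.
  Moreover, the ties of $\succeq$ can then be broken to give a well-ordering of the closed
  base-type terms that is preserved by closed normal contexts.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:unconstrained}.  In Section~\ref{sec:constrained} we derive
reduction pairs for Logically Constrained Simply Typed Rewriting Systems
(LCSTRSs)~\cite{guo:kop:24}, and show that they contain the ordering of~\cite{kop:24}.
Two restrictions are unavoidable: totality cannot in general be extended to function types, and it
is incompatible with recursion over infinitely branching data (Proposition~\ref{prop:limits}).
On \emph{open} terms we give sufficient conditions for $\succeq$ and $\succ$, but no decision
procedure.

Earlier orderings provide different parts of Theorem~\ref{thm:main}.  HORPO and its successor
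CPO~\cite{bla:jou:rub:15} treat $\beta$ as a strict decrease.  Their versions for normal
forms~\cite{jou:rub:15,nie:mid:25} are justified through these orderings, and are not total.  (We
do not subsume them: CPO, for instance, handles the rule in Proposition~\ref{prop:limits}(2).)
The ground-total orderings used in theorem proving~\cite{bla:wal:wan:17,ben:21,ben:bla:het:25} are
total at function types as well, so by Proposition~\ref{prop:limits}(1) they cannot in general
contain HORPO.  The recent ordering of~\cite{hir:26} orients rules such as those for $\symb{map}$,
but concerns untyped terms without $\lambda$.  Interpretations in monotonic
functionals~\cite{gan:80,pol:96} are $\beta\eta$-invariant, but over $\mathbb{N}$ they cannot
contain even RPO, which has terms of infinite height.

Our ordering is an interpretation of this last kind, in ordinal notations.  The use of vectors and
exponential towers comes from Howard's assignment for System T~\cite{how:70} (see
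also~\cite{wil:wei:12}), and Lemma~\ref{lem:majorize} is a form of his
majorizability~\cite{how:73}.  The condition on coefficients in our notations follows
Buchholz~\cite{buc:86}.  The computability closure is due to Blanqui, Jouannaud and
Okada~\cite{bla:jou:oka:02}, and filtering by terms appears as \emph{argument functions}
in~\cite{kop:raa:12}.  The new ingredient is the \emph{profile} of a function.  It is computed from
the normal form, bounds the growth of the function, and depends monotonically on the function's
input-output behavior.

We recall the notion of reduction pair from~\cite{kop:24}.  Here $\to_\kappa$ is the calculation
relation, which replaces a theory symbol applied to values by the resulting value, and $s\nf$ is
the $\to_\kappa$-normal form of $s$.

\begin{definition}\label{def:redpair}
A \emph{constrained relation} $R$ consists of tuples $(s,t,\varphi,L)$: two terms of equal type, a
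constraint and a set of variables.  A relation on terms \emph{covers} $R$ if it relates
$(s\gamma)\nf$ to $(t\gamma)\nf$ for each such tuple and each $\gamma$ that respects $\varphi$ and
sends $L$ to ground theory terms.  Two constrained relations form a \emph{constrained reduction
pair} if they are covered by relations $\geq$ and $>$ respectively, where $\geq$ is reflexive,
closed under contexts and contains $\to_\kappa$, where $>$ is well-founded, and where
${\geq} \cdot {>}$ or ${>} \cdot {\geq}$ is included in $>^+$.
\end{definition}

The following conventions apply throughout:
\begin{itemize}
\item The only sort is $\iota$.  The type $\sigma_1 \arrtype \dots \arrtype \sigma_m \arrtype \iota$
  has \emph{arity} $m$.  Its \emph{level} $\lev$ is $0$ if $m = 0$, and $1 + \max_i \lev(\sigma_i)$
  otherwise.  Terms have the arity and level of their type.
\item A $\lambda$-term is identified with its $\eta$-long $\beta$-normal form
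  $\lambda Y.h\ s_1 \cdots s_n$, where $Y$ is a possibly empty list of variables.  Bound variables
  are named apart.  A \emph{normal context} is such a normal form with one hole of base type.
\item A term is \emph{pure} if it is closed and contains no constants.
\end{itemize}

\section{Unconstrained HORPO modulo $\beta\eta$}\label{sec:unconstrained}

The signature may be infinite.  We assume given:
\begin{itemize}
\item a \emph{precedence}: a quasi-ordering on the function symbols with well-founded strict part
  $\rhd$ and equivalence $\equiv$, such that arities are bounded within each class;
\item a \emph{status} for each class, either lexicographic or multiset.
\end{itemize}
We extend the ordering of the classes to a well-ordering, and put a copy of $\mathbb{N}$ below it.
The elements of the result are called \emph{ranks}.  The rank $\rho(\afun)$ of a symbol is its
class.  A variable of arity $m$ has rank $m$ and lexicographic status.  Thus each rank $\rho$ has a
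bound $A_\rho$ on its arities.

\subsection{Notations}

For a linear ordering $X$, let $\eps(X)$ be the set of Cantor normal forms built from $0$, $+$,
$\omega^{(\cdot)}$ and formal epsilon numbers $\eps_I$ with $I \in X$; so
$\omega^{\eps_I} = \eps_I$.  To compare or add such expressions, we read the finitely many $\eps_I$
in them as epsilon numbers, ordered as their subscripts are.  If $X$ is well-ordered, then
$\eps(X)$ is isomorphic to an initial segment of the ordinals.

An \emph{index} over a linear ordering $C$ is a tuple $(\rho,m_1,\dots,m_n)$ with $\rho$ a rank,
$0 \leq n \leq A_\rho+1$ and all $m_i \in C$, except that $m_n$ may also be a new top element
$\infty$.  The set $\Ind(C)$ of indices is ordered lexicographically, with a proper prefix being
smaller.  It is well-ordered if $C$ is.  The \emph{coefficients} of $\alpha \in \eps(\Ind(C))$ are
the elements of $C$ that are entries of its indices.  We treat them as atoms, and never look inside
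them.

We let the notations be their own coefficients.  Put $D_0 = \emptyset$ and
\[
D_{n+1} = \{\alpha \in \eps(\Ind(D_n)) \mid \text{every coefficient of } \alpha
  \text{ is smaller than } \alpha\}.
\]
By induction, $D_n$ is a subordering of $D_{n+1}$, and so the comparison is meaningful.  Let
$D = \bigcup_n D_n$ and $E = \eps(\Ind(D))$.  Then $D$ consists of the elements of $E$ that exceed
all their coefficients.

\begin{lemma}\label{lem:wellorder}
$D$ and $E$ are well-ordered, and $D$ has no greatest element.
\end{lemma}

\begin{proof}
Let $W$ be the well-founded part of $D$, so that $E_W = \eps(\Ind(W))$ is well-ordered.  We show by
induction along $E_W$ that every $\alpha \in D \cap E_W$ is in $W$.  It suffices that every
$\beta \in D_n$ below $\alpha$ is in $W$, which we prove by a second induction on $n$.  The
coefficients of $\beta$ are in $D_{n-1}$ and below $\alpha$, hence in $W$.  So $\beta \in E_W$, and
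the first induction hypothesis applies.

It follows by induction that each $D_n \subseteq W$.  Hence $D = W$ and $E = E_W$.  Finally,
$0 \in D$, and $\alpha \in D$ implies $\alpha + 1 \in D$.
\end{proof}

We may therefore use ordinal arithmetic in $E$.  In particular:
\begin{equation}\label{eq:creep}
\text{if } \alpha < \zeta + \omega^{\beta} \text{ and } \delta < \beta, \text{ then }
\alpha + \omega^\delta < \zeta + \omega^\beta.
\end{equation}

A \emph{vector} is a sequence $b = (b_0,b_1,\dots)$ in $E$, almost everywhere $0$, such that
$b_0 \in D$ and all coefficients of all $b_k$ are at most $b_0$.  Vectors are ordered componentwise
and are closed under the componentwise maximum $\sqcup$.  The \emph{tower} of a vector $b$ and an
index $I$ is given by
\[
T_k(b,I) = b_k + \omega^{T_{k+1}(b,I)}, \qquad T_k(b,I) = \eps_I \text{ for all large } k.
\]
It is weakly increasing in $b$ and strictly increasing in $I$.  Also, $T_k(b,I) > b_k$ and
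$T_k(b,I) \geq \eps_I$.  We can recover $I$ from $T_0(b,I)$ by repeatedly taking the last exponent.

We will need suprema in which some coefficients tend to infinity.  A \emph{renaming} is a strictly
increasing map $\chi$ from a finite set $S \subseteq D$ to $D$.  It acts on notations with
coefficients in $S$, and preserves their ordering and arithmetic.  For $\theta \in D$, it is a
\emph{$\theta$-shift} if it fixes the elements below $\theta$ and maps the others to elements
$\geq \theta$.  Calling a coefficient \emph{large} if it is $\geq \theta$, we define
$\lceil \alpha \rceil_\theta$ as follows:
\begin{itemize}
\item if $\alpha$ has no large coefficient, then $\lceil \alpha \rceil_\theta = \alpha$;
\item if $\alpha = \eps_{(\rho,m_1,\dots,m_n)}$ and $m_i$ is its first large coefficient, then
  $\lceil \alpha \rceil_\theta = \eps_{(\rho,m_1,\dots,m_{i-1},\infty)}$;
\item otherwise, write the normal form as $\alpha = \beta + \omega^{\alpha'} + \delta$, where
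  $\alpha'$ is the first exponent with a large coefficient; then
  $\lceil \alpha \rceil_\theta = \beta + \omega^{\lceil \alpha' \rceil_\theta}$.
\end{itemize}

\begin{lemma}\label{lem:ceil}
Let the finite set $S \subseteq D$ contain the coefficients of $\alpha$.  Then
$\lceil \alpha \rceil_\theta$ is the supremum of $\chi(\alpha)$ over all $\theta$-shifts $\chi$ on
$S$.  If $\alpha$ has a large coefficient, the supremum is not attained.
\end{lemma}

\begin{proof}
By induction on $\alpha$.  The first case is trivial.  In the second, $\chi(m_i)$ is unbounded in
$D$.  So $(\rho,m_1,\dots,m_{i-1},\infty)$ is the unattained supremum of the shifted indices.  A
notation is below $\eps_I$ exactly if its finitely many indices are below $I$, and the claim
follows.  In the third case, the induction hypothesis gives
$\beta + \omega^{\chi(\alpha')} \leq \chi(\alpha) < \beta + \omega^{\chi(\alpha')+1} \leq
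\lceil \alpha \rceil_\theta$, and we conclude by continuity of $\xi \mapsto \beta + \omega^\xi$.
\end{proof}

\subsection{Measure}

For every type and every vector $b$ we add a constant $\prm_b$, called a \emph{parameter}.  It has
the rank and status of a variable of its type.  Parameters are only a tool for the definitions and
proofs; the terms in Theorem~\ref{thm:main} do not contain them.  The \emph{weight} $\wt(\prm_b)$
is the vector that agrees with $b$ at all $k \leq \lev(\prm_b)$ and is $0$ elsewhere.  Function
symbols and variables have weight $0$.  For a head $h$ of arity $n$, let $\ind(h;m_1,\dots,m_n)$ be
the index $(\rho(h),m_1,\dots,m_n)$, with the $m_i$ sorted in descending order if $h$ has multiset
status.  It is strictly increasing in each $m_i$.

We will give each term $s$ a \emph{measure} $|s| \in D$ and a vector $r(s)$, its \emph{profile}.
Roughly, a function of level $1$ with profile $a$ adds less than $\omega^{a_1+1}$ to the measure of
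a large input.  A function of level $2$ adds less than $\omega^{a_2+1}$ to the \emph{exponent} that
describes its input, and so on.  To find $a_k$ we must know which subterms act on component $k-1$
of the input.

A \emph{node} of a term is an occurrence of a base-type subterm $v = h\ s_1 \cdots s_n$.  The
\emph{arguments} in a term are the occurrences $s_i$ in all of its nodes.  Let $V_0(v)$ be the set
of free variables of $v$.  For $k \geq 1$:
\begin{itemize}
\item a \emph{$k$-node} of $\lambda Y.u$ is a node $w$ of $u$ (possibly $u$ itself) with
  $Y \cap V_{k-1}(w) \neq \emptyset$;
\item the \emph{$k$-children} of $v = h\ s_1 \cdots s_n$ are the $k$-nodes of $s_1,\dots,s_n$;
\item $V_k(v)$ consists of $h$, if this is a variable of level $\geq k$, and of those free variables
  of $v$ that are in $V_k(w)$ for some $k$-child $w$ of $v$.
\end{itemize}
Induction on $k$ and then on $v$ gives $V_{k+1}(v) \subseteq V_k(v)$, so every $(k+1)$-node is a
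$k$-node.  The variables in $V_k(v)$ have level $\geq k$, so $s$ has no $k$-nodes if $k > \lev(s)$.

A \emph{labeling} $\mu$ of $s$ assigns an element of $D$ to each argument in $s$.  An argument is
\emph{open in $s$} if one of its free variables is bound in $s$.  An \emph{$s$-variant} of $\mu$ is
a labeling that differs from $\mu$ only at arguments open in $s$.  For $k \geq 1$ and
$v = h\ s_1 \cdots s_n$ we define:
\begin{align*}
c_k(v,\mu) &= \max\bigl(\wt(h)_k,\ r_k(s_1,\mu),\ \dots,\ r_k(s_n,\mu)\bigr) \\
e_k(v,\mu) &= \begin{cases}
  c_k(v,\mu) + \omega^{e_{k+1}(v,\mu)} & \text{if } k \leq \lev(h) \\
  \eps_{\ind(h;\,\mu(s_1),\dots,\mu(s_n))} & \text{if } k > \lev(h)
  \end{cases} \\
r_k(s,\mu) &= \sup\{\, e_k(w,\mu') \mid w \text{ a $k$-node of } s,\
  \mu' \text{ an $s$-variant of } \mu \,\}
\end{align*}
Here $\sup \emptyset = 0$.  Since $c_k(v,\mu) = 0$ for $k > \lev(h)$, the equation
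$e_k = c_k + \omega^{e_{k+1}}$ in fact holds for all $k \geq 1$.

\begin{lemma}\label{lem:basics}
The suprema above exist, and $e_k(v,\mu)$ and $r_k(s,\mu)$ have the following properties.
\begin{enumerate}
\item They depend only on the labels of arguments that are not open in $v$, respectively $s$.  They
  do not decrease if labels are raised, or if free variables are replaced by parameters.
\item Each of their coefficients is such a label or occurs in the weight of a head of the term.
  Each rank in their indices is the rank of such a head or occurs in its weight.
\item They commute with every renaming of the labels that fixes the coefficients of the weights.
\item Let $\theta$ exceed the coefficients of the weights in $s$ and the labels of the arguments
  not open in $s$.  Let $\mu'$ be an $s$-variant of $\mu$ whose other labels are $\geq \theta$.
  Then $r_k(s,\mu) = \lceil \alpha \rceil_\theta$, where
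  $\alpha = \max \{ e_k(w,\mu') \mid w \text{ a $k$-node of } s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on the term.  For $e_k$, properties (1)--(3) are preserved by $\ind$, $\max$, $+$ and
$\omega^{(\cdot)}$.

For $r_k$, take $\theta$, $\mu'$ and $\alpha$ as in (4).  If $\chi$ is a $\theta$-shift, then
$\chi \circ \mu'$ is an $s$-variant of $\mu$, and by (3) its maximum is $\chi(\alpha)$.  Every
$s$-variant of $\mu$ lies below one of these.  So by (1) and Lemma~\ref{lem:ceil} the supremum
exists and equals $\lceil \alpha \rceil_\theta$.  This proves (4), and (2) follows.  Property (1)
is immediate from the definition.  For (3), restrict the renaming $\chi$ to the coefficients of the
weights and the labels of non-open arguments.  Choose $\theta$ above these and their images, let
$\mu'$ label every open argument by $\theta$, and put $\chi(\theta) = \theta$.  Then (4) gives
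$r_k(s,\chi \circ \mu) = \lceil \chi(\alpha) \rceil_\theta = \chi(\lceil \alpha \rceil_\theta)$.
\end{proof}

\begin{definition}
Let $\mu_*$ label each argument by its measure.  By recursion on terms, $|\lambda Y.u| = |u|$, and
for $v = h\ s_1 \cdots s_n$:
\[
|v| = \max(\wt(h)_0,|s_1|,\dots,|s_n|) + \omega^{e_1(v,\mu_*)}.
\]
The profile of $s$ is $r(s) = (|s|,\, r_1(s,\mu_*),\, r_2(s,\mu_*), \dots)$.
\end{definition}

The maximum in this definition bounds the measure of every argument in $v$, and the $0$-th
component of every weight in $v$.  By Lemma~\ref{lem:basics}(2), it therefore bounds all
coefficients of $|v|$.  Hence $|v| \in D$, as is needed for $\mu_*$ to be a labeling.  For the same
reason, $r(s)$ is a vector.  Unfolding the definitions gives:
\begin{equation}\label{eq:measure}
|h\ s_1 \cdots s_n| = T_0\bigl(\wt(h) \sqcup r(s_1) \sqcup \dots \sqcup r(s_n),\
  \ind(h;|s_1|,\dots,|s_n|)\bigr).
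\end{equation}
Note also that replacing free variables by $\prm_0$ changes neither measure nor profile.

\subsection{Properties}

For a closed term $s = \lambda Y.u$ and a vector $b$, let $s[b]$ be the base-type term
$s\ \prm_b \cdots \prm_b$.  It arises from $u$ by replacing each variable in $Y$ by $\prm_b$, and
we write $v[b]$ for the node that corresponds to a node $v$ of $u$.  The replacement does not
change the $k$-children of any node, or the variants for any argument.  Let $\mu_*$ and $\mu_b$ be
the labelings by measures in $u$ and in $s[b]$.  They agree on arguments that contain no variable
of $Y$, so $\mu_b$ is an $s$-variant of $\mu_*$.

The next two lemmas bound $|s[b]|$ from both sides.

\begin{lemma}\label{lem:upper}
Let $s$ be closed with profile $a$, let $K \geq 1$, and let $b$ be a vector with $b_k = 0$ for
$k \geq K$.  Put $U_K = a_K + 1$ and $U_k = \max(a_k,b_k) + \omega^{U_{k+1}}$ for $k < K$.  Then
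$|s[b]| < U_0$.
\end{lemma}

\begin{proof}
Let $s = \lambda Y.u$.  For $d \in \mathbb{N}$ put $\alpha^d_K = a_K$, and for $k < K$ put
\[
\alpha^0_k = \max(a_k,b_k), \qquad \alpha^{d+1}_k = \alpha^d_k + \omega^{\alpha^{d+1}_{k+1}}.
\]
By \eqref{eq:creep}, each $\alpha^d_k < U_k$.  The lemma therefore follows from the last of the
three claims below.  We count a node without arguments as having height $1$.

\emph{Claim 1: if $k \geq K$, or if $k \geq 1$ and $Y \cap V_k(v) = \emptyset$, then
$e_k(v[b],\mu) = e_k(v,\mu)$ for all $\mu$.}

We use induction on $v$ and then downward induction on $k$.  The assumption carries over to $v$
with $k+1$, and to each $k$-child of $v$ with $k$.  It also ensures that the replacement leaves
component $k$ of the weight of the head unchanged.  The index is always unchanged.

\emph{Claim 2: if $1 \leq k \leq K$, $v$ is a $k$-node of $s$ of height $\leq d$, and $\mu$ is an
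$s$-variant of $\mu_*$, then $e_k(v[b],\mu) \leq \alpha^d_k$.}

We use induction on $d$ and then downward induction on $k$.  By definition of the profile,
$e_k(v,\mu) \leq a_k$, so we are done if Claim 1 applies.  Otherwise $k < K$ and $v$ is a
$(k+1)$-node of $s$, so $e_{k+1}(v[b],\mu) \leq \alpha^d_{k+1}$.  It remains to see that
$c_k(v[b],\mu) \leq \alpha^{d-1}_k$.  The head contributes at most $b_k$ if it is in $Y$, and at
most $e_k(v,\mu) \leq a_k$ if not.  Next, let $w$ be a $k$-node of a direct argument $s_i$ of $v$,
and let $\mu'$ be an $s_i$-variant of $\mu$.
\begin{itemize}
\item If $Y \cap V_k(w) = \emptyset$, then Claim 1 gives
  $e_k(w[b],\mu') = e_k(w,\mu') \leq e_k(v,\mu) \leq a_k$.
\item Otherwise $w$ is a $(k+1)$-node, and hence a $k$-node, of $s$.  As $\mu'$ is also an
  $s$-variant of $\mu_*$, the induction hypothesis gives $e_k(w[b],\mu') \leq \alpha^{d-1}_k$.
\end{itemize}

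\emph{Claim 3: if $v$ is a node of $u$ of height $\leq d$, then $|v[b]| \leq \alpha^d_0$.}

If no variable of $Y$ occurs in $v$, then $|v[b]| = |v| \leq a_0$.  Otherwise $v$ is a $1$-node of
$s$, so $e_1(v[b],\mu_b) \leq \alpha^d_1$ by Claim 2.  The $0$-th weight of the head is at most
$\max(a_0,b_0)$, and by induction the arguments have measure at most $\alpha^{d-1}_0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $s$ be closed, $K \geq 1$, $w$ a $K$-node of $s$, and $\mu$ an $s$-variant of $\mu_*$.  Let $b$
be a vector such that $b_0$ bounds all labels of $\mu$.  Put $L_K = e_K(w,\mu)$ and
$L_k = b_k + \omega^{L_{k+1}}$ for $k < K$.  Then $|s[b]| \geq L_0$.
\end{lemma}

\begin{proof}
Let $s = \lambda Y.u$ and pick $y \in Y \cap V_{K-1}(w)$.  For $1 \leq k < K$ we have
$y \in V_k(w)$, and induction along the definition of $V_k$ gives $c_k(w[b],\mu) \geq b_k$.  Since
also $e_K(w[b],\mu) \geq L_K$, we obtain $e_1(w[b],\mu) \geq L_1$.

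Let $\nu$ agree with $\mu$ on the arguments open in $u$, and with $\mu_b$ on the others.  Each of
the latter either contains a variable of $Y$, and then has a label $\geq b_0$ under $\mu_b$, or is
closed, and then has the same label under $\mu$ and $\mu_b$.  So $\nu \geq \mu$, and
$e_1(w[b],\nu) \geq L_1$.

We now find a node $v$ that contains $w$ and satisfies $e_1(v[b],\mu_b) \geq e_1(w[b],\nu)$.
\begin{itemize}
\item If all free variables of $w$ are in $Y$, take $v = w$.  Inside $w$, the labelings $\nu$ and
  $\mu_b$ differ only at arguments open in $w$, so Lemma~\ref{lem:basics}(1) applies.
\item Otherwise, let $s' = \lambda Z.u'$ be the outermost argument in $u$ such that $Z$ contains a
  free variable of $w$, and let $v$ be the node directly above $s'$.  Then $w$ is a $1$-node of
  $s'$.  Inside $w$, the labelings $\nu$ and $\mu_b$ differ only at arguments open in $s'$.  Hence
  $e_1(w[b],\nu)$ is one of the values whose supremum enters $c_1(v[b],\mu_b)$.
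\end{itemize}
As $y$ occurs in $v$, we conclude that $|s[b]| \geq |v[b]| \geq b_0 + \omega^{L_1}$.
\end{proof}

\begin{corollary}\label{cor:profile}
Let $s,t$ be closed terms of the same type.  If $|s[b]| \leq |t[b]|$ for all vectors $b$, then
$r(s) \leq r(t)$.
\end{corollary}

\begin{proof}
Taking $b = 0$ gives $|s| \leq |t|$.  Now let $a = r(t)$, and let $K$, $w$ and $\mu$ be as in
Lemma~\ref{lem:lower}.  Take $b = (b_0,a_1,\dots,a_{K-1},0,\dots)$, where $b_0 \in D$ bounds $a_0$
and all labels of $\mu$.  Lemma~\ref{lem:lower} for $s$ and Lemma~\ref{lem:upper} for $t$ give
$L_0 < U_0$.  Both towers are built from the same $b_0,\dots,b_{K-1}$, so $L_K < U_K$.  That is,
$e_K(w,\mu) \leq a_K$.  Taking the supremum gives $r(s)_K \leq a_K$.
\end{proof}

We define a logical relation $\preccurlyeq$ on closed terms.  At base type, $s \preccurlyeq t$ if
$|s| \leq |t|$.  At an arrow type, $s \preccurlyeq t$ if $s\ u \preccurlyeq t\ u'$ whenever
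$u \preccurlyeq u'$.

\begin{lemma}\label{lem:logical}
If $h,h'$ are constants of the same type and rank with $\wt(h) \leq \wt(h')$, then
$h \preccurlyeq h'$.  Moreover, $\preccurlyeq$ is reflexive, and $s \preccurlyeq t$ holds exactly
if $|s\ \vec{u}| \leq |t\ \vec{u}|$ for all closed $\vec{u}$ that yield base type.
\end{lemma}

\begin{proof}
The first claim is by induction on the type.  Suppose that each $s_i \preccurlyeq t_i$.  By the
induction hypothesis $\prm_b \preccurlyeq \prm_b$ at the argument types of $s_i$, so
$|s_i[b]| \leq |t_i[b]|$ for all $b$.  Corollary~\ref{cor:profile} gives $r(s_i) \leq r(t_i)$, and
\eqref{eq:measure} gives $|h\ \vec{s}| \leq |h'\ \vec{t}\,|$.

So every constant is related to itself, and by the fundamental lemma of logical relations the same
holds for every closed term.  This gives the ``only if'' part of the last claim.  For the converse,
$\vec{u} \preccurlyeq \vec{u}'$ implies $|s\ \vec{u}| \leq |t\ \vec{u}| \leq |t\ \vec{u}'|$, because
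$t \preccurlyeq t$.
\end{proof}

In particular, $\preccurlyeq$ is transitive.

\begin{lemma}\label{lem:majorize}
$s \preccurlyeq \prm_{r(s)}$ for every closed term $s$.
\end{lemma}

\begin{proof}
By induction on the type.  At base type this follows from \eqref{eq:measure}.  Otherwise, take
closed arguments $\vec{u}$, and let $K = \lev(s)$ and $b = \bigsqcup_i r(u_i)$.  Then $b_k = 0$ for
$k \geq K$, and $u_i \preccurlyeq \prm_{r(u_i)} \preccurlyeq \prm_b$.  By Lemma~\ref{lem:upper},
$|s\ \vec{u}| \leq |s[b]| < U_0$.  Finally, $U_0 \leq T_0(r(s) \sqcup b, I)$ for every index $I$,
and $|\prm_{r(s)}\ \vec{u}|$ has this form.
\end{proof}

\subsection{Decrease}

\begin{definition}
For terms $s,t$ of the same type, $s \succeq t$ if $|s\gamma\ \vec{u}| \geq |t\gamma\ \vec{u}|$ for
all substitutions $\gamma$ by closed terms and all closed $\vec{u}$ that yield base type.  Here
$\gamma$ and $\vec{u}$ may contain parameters.  We define $s \succ t$ in the same way, with $>$ in
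place of $\geq$.
\end{definition}

On closed terms, $\succeq$ is the converse of $\preccurlyeq$.  On closed terms of base type, both
relations simply compare measures.

\begin{lemma}\label{lem:pair}
The following hold.
\begin{enumerate}
\item $\succeq$ is a quasi-ordering and $\succ$ is a well-founded ordering, with
  ${\succeq} \cdot {\succ} \cdot {\succeq} \subseteq {\succ}$.  Both are preserved by substitution,
  by abstraction, and by application to an argument.
\item $\succeq$ is closed under all contexts.
\item If $h$ is a constant, each $s_i \succeq t_i$ and some $s_i \succ t_i$, then
  $h\ s_1 \cdots s_n \succ h\ t_1 \cdots t_n$.
\item If $s \succ t$ at base type and $C$ is a normal context, then $|C[s]| > |C[t]|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using $\prm_0$ for all variables and arguments, we see that $s \succ t$ implies $|s| > |t|$.  So
$\succ$ is well-founded, and the rest of (1) is immediate.  For (2), it remains to see that
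$s \succeq t$ implies $u\ s \succeq u\ t$.  This holds because $u\gamma \preccurlyeq u\gamma$.

By Corollary~\ref{cor:profile}, $s \succeq t$ also implies $r(s) \geq r(t)$.  So in every closed
and fully applied instance of (3), the vector in \eqref{eq:measure} weakly decreases and the index
strictly decreases.  For (4) we use induction on $C$.  At each node above the hole, the profile of
the affected argument weakly decreases by (2), and its measure strictly decreases by the induction
hypothesis.  We again conclude by \eqref{eq:measure}.
\end{proof}

We now come to the clauses of the path ordering.  As usual,
$\vec{s}\ (\succeq,\succ)_{\mathtt{mul}}\ \vec{t}$ means that the multiset $\vec{t}$ arises from
$\vec{s}$ by replacing at least one element by any number of $\succ$-smaller ones, and each of the
remaining elements by one $\succeq$-smaller element.

\begin{definition}\label{def:closure}
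Let $v = \afun\ s_1 \cdots s_m$ have base type.  The \emph{generators} of $v$ are:
\begin{description}
\item[(Gen-select)] every $t$ with $s_i \succeq t$ for some $i$;
\item[(Gen-base)] every base-type $t$ with $v \succ t$;
\item[(Gen-copy)] every symbol $\bfun$ with $\afun \rhd \bfun$;
\item[(Gen-lex)] for lexicographic status, every $\bfun\ t_1 \cdots t_i$ with $\afun \equiv \bfun$,
  $s_j \succeq t_j$ for all $j < i$, and $s_i \succ t_i$;
\item[(Gen-mul)] for multiset status, every base-type $\bfun\ t_1 \cdots t_i$ with
  $\afun \equiv \bfun$ and $\vec{s}\ (\succeq,\succ)_{\mathtt{mul}}\ \vec{t}$.
\end{description}
We say that $t$ is in the \emph{computability closure} of $v$, written $v \rpo t$, if
$t = M\ q_1 \cdots q_n$ for a pure term $M$ and generators $q_1,\dots,q_n$ of $v$.
\end{definition}

So the closure contains everything that can be built from generators by application and
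abstraction, at arbitrary types.

\begin{theorem}\label{thm:closure}
If $v \rpo t$ and $t$ has base type, then $v \succ t$.
\end{theorem}

\begin{proof}
Generators are preserved by substitution, so we may assume that $v$ and all $q_j$ are closed.  Let
$c = \bigsqcup_i r(s_i)$, $J = \ind(\afun;|s_1|,\dots,|s_m|)$ and $B_k = T_k(c,J)$.  Then
$|v| = B_0$, $B_k > c_k$ and $B_k \geq \eps_J$.  Call a vector $b$ \emph{small} if $b_k < B_k$ for
all $k$.  Small vectors are closed under $\sqcup$.

We first show that every generator lies $\preccurlyeq$-below a term that is built by application
from parameters with small vectors.  For (Gen-select), Lemma~\ref{lem:majorize} gives the bound
$\prm_{r(s_i)}$.  For a generator $q$ by (Gen-base) it gives $\prm_{r(q)}$, where
$r(q) = (|q|,0,\dots)$ is small.  Any other generator has the form $\bfun\ t_1 \cdots t_i$, where
each $t_j$ is a generator by (Gen-select).  Define:
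\begin{itemize}
\item $I = (\rho(\bfun),\infty)$ for (Gen-copy);
\item $I = (\rho(\afun),|t_1|,\dots,|t_i|,\infty)$ for (Gen-lex);
\item $I = \ind(\bfun;|t_1|,\dots,|t_i|)$ for (Gen-mul).
\end{itemize}
In each case $I < J$, the coefficients of $I$ are at most $c_0$, and every base-type term
$\bfun\ t_1 \cdots t_i\ \vec{u}$ has index at most $I$.  If $\bfun$ has base type, then
$|\bfun| \leq \eps_I < B_0$ and (Gen-base) applies.  Otherwise let $\ell = \lev(\bfun)$, and let
$b$ be the vector with $b_0 = c_0$, $b_\ell = \eps_I$ and $0$ elsewhere.  It is small.  The
arguments of $\bfun$ have level below $\ell$, so the tower for $\bfun\ t_1 \cdots t_i\ \vec{u}$ in
\eqref{eq:measure} has $T_\ell \leq \eps_I$.  Replacing $\bfun$ by $\prm_b$ makes
$T_\ell > \eps_I$ and does not lower the vector.  Hence
$\bfun\ t_1 \cdots t_i \preccurlyeq \prm_b\ t_1 \cdots t_i$, and the $t_j$ have been bounded
already.

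Now replace each generator in $M\ q_1 \cdots q_n$ by its bound, raise all parameters to the maximum
$b$ of their vectors, and abstract over them.  This gives a pure term $s$ and a small vector $b$
with $|t| \leq |s[b]|$.  Let $a = r(s)$.  By Lemma~\ref{lem:basics}(2), all ranks in the indices of
$a$ are in $\mathbb{N}$.  So $a_k + 1 < \eps_J \leq B_k$ for all $k$.  We apply
Lemma~\ref{lem:upper} with $K$ large enough.  Then $U_K < B_K$, and \eqref{eq:creep} yields
$U_k < B_k$ by downward induction.  Hence $|t| < U_0 < |v|$.
\end{proof}

\begin{example}
At any result type,
$\symb{rec}\ (\symb{s}\ x)\ y\ F \succ F\ x\ (\symb{rec}\ x\ y\ F)$.  To see this, apply both sides
to fresh variables $\vec{z}$ until they have base type.  Since $\symb{s}\ x \succ x$, the term
$\symb{rec}\ x$ is a generator by (Gen-lex), and $x$, $y$, $F$ and $\vec{z}$ are generators by
(Gen-select).  As the signature may be infinite, a single ordering handles all recursors of
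System T.
\end{example}

\subsection{Totality}

In this subsection, terms contain no parameters.

\begin{lemma}\label{lem:poly}
For a fixed finite signature, the measures of two closed base-type terms in long normal form can be
compared in polynomial time.
\end{lemma}

\begin{proof}
Let $N$ bound the levels of the symbols, and hence of all heads in the two terms.  Let $n$ be the
total size of the terms.  We compute the measures and profiles of all arguments bottom-up by
\eqref{eq:measure}.  We keep the measures found so far in a sorted table, and represent coefficients
by pointers into it.  The only difficulty is the nested suprema in $r_k(s_0,\mu_*)$ for an argument
$s_0$.

Let the \emph{depth} of an argument be the number of arguments that contain it.  Let
$\xi_1 < \xi_2 < \dots$ stand for elements of $D$ above the whole table; only their relative order
will be used.  Define an $s_0$-variant $\mu$ of $\mu_*$ as follows: an argument that is open in
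$s_0$ gets the label $\xi_d$, where $d$ is the depth of the innermost abstraction binding one of
its free variables.  Let $s$ be $s_0$ or an argument in it, of depth $d$.  The arguments open in
$s$ are exactly the arguments in $s$ with a label $\geq \xi_d$.  So by Lemma~\ref{lem:basics}(4),
\[
r_k(s,\mu) = \bigl\lceil \max\{ e_k(w,\mu) \mid w \text{ a $k$-node of } s \} \bigr\rceil_{\xi_d},
\]
with the same labeling $\mu$ on both sides.  One bottom-up pass through $s_0$ therefore computes
$r_k(s_0,\mu)$, which equals $r_k(s_0,\mu_*)$.

In total there are polynomially many comparisons, additions and truncations.  The notations that
arise for a component $k > N$ are $0$ or a single $\eps_I$.  Those for $k \leq N$ have at most $n$
summands, as each node adds at most one, and their exponents obey the bounds for $k+1$.  So all
notations have size $O(n^{N+1})$.
\end{proof}

\begin{lemma}\label{lem:graceful}
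Item 4 of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Ground first-order terms that differ only by permuting arguments of multiset symbols have the same
measure, by \eqref{eq:measure}.  An induction on the derivation, using Theorem~\ref{thm:closure},
shows that RPO is included in $\succ$; its recursive premises $v > t_j$ provide generators by
(Gen-base).  Since RPO is total up to these permutations, the two orderings coincide.

The measure of a node determines its index.  By induction it determines the multiset of the ranks
of all its heads, and hence also the number of its nodes.  A closed base-type term is determined by
the word of its heads in preorder, with variables written as de Bruijn indices.  As distinct
symbols have distinct ranks, only finitely many such terms share a measure, and their words have
equal length.  We order them lexicographically, by any fixed total ordering of the letters.  The
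result is a well-ordering.

Let $C$ be a closed normal context of base type.  If $|s| > |t|$, then $|C[s]| > |C[t]|$ by
Lemma~\ref{lem:pair}(4).  If $|s| = |t|$, then $|C[s]| = |C[t]|$ by Lemma~\ref{lem:pair}(2), and
the words of $C[s]$ and $C[t]$ compare as those of $s$ and $t$ do.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.  Item 1 is Lemma~\ref{lem:pair}, whose last part
shows that every rewrite step lowers the measure.  Item 2 is Theorem~\ref{thm:closure}.  Item 3
follows from the linearity of $D$ and Lemma~\ref{lem:poly}.

We end this section with the two limits announced in the introduction.

\begin{proposition}\label{prop:limits}
Let $>$ be a well-founded ordering on closed terms that is preserved when both sides are placed in
the same argument position of a function symbol.
\begin{enumerate}
\item Let $\symb{a} :: \iota$, $\bfun :: \iota \arrtype \iota$,
  $\symb{k} :: \iota \arrtype \iota \arrtype \iota$ and
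  $\afun :: (\iota \arrtype \iota) \arrtype \iota \arrtype \iota$.  Suppose that $>$ contains the
  closed instances of $\afun\ F\ x \to F\ x$, $\symb{k}\ x\ y \to x$ and
  $\bfun\ x \to \afun\ (\symb{k}\ x)\ x$, as HORPO does for $\bfun \rhd \afun,\symb{k}$.  Then $>$
  is not total at type $\iota \arrtype \iota$.
\item Suppose that $>$ contains the closed instances of the rule
  $\symb{rec}\ (\symb{lim}\ F)\ W \to W\ (\lambda n.\symb{rec}\ (F\ n)\ W)$ for Brouwer ordinals,
  and that there are symbols $\symb{c} :: \symb{nat} \arrtype \symb{ord}$ and
  $\symb{d} :: \symb{ord} \arrtype \symb{nat}$.  Then $>$ is not total at sort $\symb{ord}$, even
  if sorts are kept apart.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $u = \afun\ \bfun\ \symb{a}$.  Then
$\afun\ (\symb{k}\ u)\ \symb{a} > \symb{k}\ u\ \symb{a} > \afun\ \bfun\ \symb{a}$ excludes
$\bfun > \symb{k}\ u$.  Also, $\afun\ \bfun\ u > \bfun\ u > \afun\ (\symb{k}\ u)\ u$ excludes
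$\symb{k}\ u > \bfun$.

(2) Let $o = \symb{lim}\ \symb{c}$ and $o' = \symb{c}\ (\symb{d}\ o)$.  If $o > o'$, then iterating
the context gives an infinite descent.  For $W = \lambda G.G\ (\symb{d}\ o)$ the rule gives
$\symb{rec}\ o\ W > \symb{rec}\ o'\ W$, which excludes $o' > o$.
\end{proof}

\section{Constrained HORPO for LCSTRSs}\label{sec:constrained}

We return to curried terms without $\lambda$.  Since $(\succeq,\succ)$ is invariant under
$\beta\eta$, filtering is now just a substitution for the function symbols.

\subsection{Ingredients}

For a given LCSTRS, we assume:
\begin{itemize}
\item a \emph{target signature} that contains the theory symbols, with a precedence and status as
  in Section~\ref{sec:unconstrained}, such that every non-value theory symbol is above every value;
\item a \emph{$\lambda$-filter} $\Phi$, which maps each symbol of the LCSTRS to a closed
  $\lambda$-term over the target signature of the same type (up to the names of sorts), and maps
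  each theory symbol to itself.
\end{itemize}
As in~\cite{kop:24}, a well-founded ordering on the values is supplied as part of the precedence.

\subsection{Relations}

For a term $s$ of the LCSTRS, let $\widehat{s}$ be the closed $\lambda$-term obtained by replacing
each symbol $\afun$ by $\Phi(\afun)$ and each variable by $\prm_0$.  We write $s \geq_\Phi t$ if
$\widehat{s} \succeq \widehat{t}$, and $s >_\Phi t$ if $\widehat{s} \succ \widehat{t}$.

\begin{theorem}\label{thm:redpair}
For every $\lambda$-filter $\Phi$, any two constrained relations that are covered by $\geq_\Phi$
and $>_\Phi$ respectively form a constrained reduction pair.
\end{theorem}

\begin{proof}
Reflexivity, closure under contexts, well-foundedness and compatibility follow from
Lemma~\ref{lem:pair}.  A calculation replaces $\afun\ v_1 \cdots v_n$ by a value $v$ with
$\afun \rhd v$.  This is a decrease by (Gen-copy), so ${\to_\kappa} \subseteq {\geq_\Phi}$.
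\end{proof}

\begin{example}
Suppose that we must orient the rules
\begin{align*}
\symb{map}\ F\ \symb{nil} &\to \symb{nil} \\
\symb{map}\ F\ (\symb{cons}\ x\ l) &\to \symb{cons}\ (F\ x)\ (\symb{map}\ F\ l) \\
\symb{twice}\ H\ l &\to H\ (H\ l) \\
\symb{iter}\ n\ F\ x &\to x \quad [n \leq 0] \\
\symb{iter}\ n\ F\ x &\to \symb{iter}\ (n-1)\ F\ (F\ x) \quad [n > 0]
\end{align*}
weakly, and the following dependency pair strictly:
\[
\symb{run}^\sharp\ F\ (\symb{cons}\ x\ l) \to
\symb{run}^\sharp\ F\ (\symb{twice}\ (\symb{map}\ (\symb{iter}\ x\ F))\ l).
\]
We collapse $\symb{map}$, even though it occurs partially applied.  Let
$\Phi(\symb{map}) = \lambda F l.l$, $\Phi(\symb{twice}) = \lambda H l.H\ (H\ l)$ and
$\Phi(\symb{cons}) = \lambda x l.\symb{c}\ l$, and leave the other symbols unchanged.

The first three rules become identities.  The pair becomes
$\symb{run}^\sharp\ F\ (\symb{c}\ l) \succ \symb{run}^\sharp\ F\ l$, which holds by
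Lemma~\ref{lem:pair}(3).  Let $n \rhd m$ for integers with $n > 0$ and $n > m$.  Then for each
admissible value of $n$, and with $n-1$ evaluated, the rules for $\symb{iter}$ decrease by
(Gen-select) and (Gen-lex).  This suffices for coverage: each left-hand side $\ell$ satisfies
$(\ell\gamma)\nf = \ell(\gamma\nf)$, and further calculations on the right are in $\geq_\Phi$.
\end{example}

\subsection{Coverage}

It remains to see that nothing is lost with respect to~\cite{kop:24}.  That ordering uses a
precedence as above, and a set $\pi(\afun)$ of \emph{regarded} positions for each symbol.  Let a
variable regard all of its positions.  Call two heads \emph{alike} if they are the same variable,
or are equivalent symbols with the same type and the same regarded positions.  Writing
$\sqsupseteq$ for ${\approx} \cup {\sqsupset}$, the relations of~\cite{kop:24} are generated as
follows.
\begin{itemize}
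\item For alike heads $h,h'$, we have $h\ s_1 \cdots s_n \approx h'\ t_1 \cdots t_n$ if
  $s_i \approx t_i$ for all regarded $i$.  We have $h\ s_1 \cdots s_n \sqsupset h'\ t_1 \cdots t_n$
  if $s_i \sqsupseteq t_i$ for all regarded $i$, and $s_i \sqsupset t_i$ for one of them.
\item We also have $s \sqsupset t$ if $s$ and $t$ have the same type and $s \rpomain t$.
\item We have $s \rpomain t$ if $s = \afun\ s_1 \cdots s_n$, all positions of $\afun$ after $n$ are
  regarded, and one of these clauses applies:
  \begin{description}
  \item[(Rpo-select)] $s_i \sqsupseteq t$ for a regarded $i$;
  \item[(Rpo-appl)] $t = t_0\ t_1 \cdots t_m$ and $s \rpomain t_j$ for all
    $0 \leq j \leq m$;\footnote{The clause printed in~\cite{kop:24} omits $j = 0$, but the
    well-foundedness proof there uses it.}
  \item[(Rpo-copy)] $t = \bfun\ t_1 \cdots t_m$ with $\afun \rhd \bfun$, and $s \rpomain t_j$ for
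    all $j$ regarded by $\bfun$;
  \item[(Rpo-lex)] $t = \bfun\ t_1 \cdots t_m$ with $\afun \equiv \bfun$, the two symbols regard the
    same positions up to some regarded $i$, we have $s_j \approx t_j$ for regarded $j < i$ and
    $s_i \sqsupset t_i$, and $s \rpomain t_j$ for all $j > i$ regarded by $\bfun$.
  \end{description}
\end{itemize}

If $\pi(\afun) = \{i_1 < \dots < i_k\}$, put
$\Phi(\afun) = \lambda x_1 \dots x_m.\afun_\pi\ x_{i_1} \cdots x_{i_k}$.  Here $\afun_\pi$ takes
the place of $\afun$ in the precedence and has lexicographic status.  In~\cite{kop:24}, theory
symbols regard all their positions, and values are below all other symbols.  So we may take
$\afun_\pi = \afun$ for theory symbols, and $\Phi$ is a $\lambda$-filter.

\begin{theorem}\label{thm:inclusion}
For this $\Phi$, we have ${\sqsupseteq} \subseteq {\geq_\Phi}$ and
${\sqsupset} \subseteq {>_\Phi}$.
\end{theorem}

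\begin{proof}
We prove three claims by mutual induction on derivations:
\begin{enumerate}
\item if $s \approx t$, then $\widehat{s} \succeq \widehat{t}$;
\item if $s \sqsupset t$, then $\widehat{s} \succ \widehat{t}$;
\item if $s \rpomain t$, then $\widehat{s}\ \vec{u} \rpo \widehat{t}$ for all closed $\vec{u}$ such
  that $\widehat{s}\ \vec{u}$ has base type.
\end{enumerate}
Alike heads become constants of the same type, rank and weight, applied to the regarded arguments.
So the two clauses for alike heads follow from Lemma~\ref{lem:logical} and
Lemma~\ref{lem:pair}(2,3).

Suppose that $s \sqsupset t$ because $s \rpomain t$, and let $v = \widehat{s}\ \vec{u}$ have base
type.  By (3), $v \rpo \widehat{t}$.  The missing positions of $s$ are regarded, so each $u_j$ is a
direct argument of $v$, and hence a generator.  Therefore $v \rpo \widehat{t}\ \vec{u}$, and
Theorem~\ref{thm:closure} gives (2).

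For (3) we consider the four clauses.
\begin{itemize}
\item Rpo-select: by (1) or (2), $\widehat{t}$ is a generator by (Gen-select).
\item Rpo-appl: the closure is closed under application.
\item Rpo-copy: $\widehat{t}$ is a pure term applied to $\bfun_\pi$ and the regarded
  $\widehat{t_j}$.  The former is a generator by (Gen-copy), and the latter are in the closure by
  the induction hypothesis.
\item Rpo-lex: by (1) and (2), the application of $\bfun_\pi$ to the regarded $\widehat{t_j}$ with
  $j \leq i$ is a generator by (Gen-lex).  The later regarded arguments are in the closure by the
  induction hypothesis, and we finish as for Rpo-copy.
  \qedhere
\end{itemize}
\end{proof}

So every constrained relation covered by $\sqsupseteq$ or $\sqsupset$ is also covered by
$\geq_\Phi$ or $>_\Phi$ respectively.  The reduction pair of~\cite{kop:24} is thus an instance of
Theorem~\ref{thm:redpair}, for a $\lambda$-filter that only drops arguments.

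\end{document}
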